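\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{A^{s,\kappa}_{p,q}}
\newcommand{\bX}{\bar X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact regularity of functions with random wavelet coefficients:\\ Besov, Triebel--Lizorkin and Morrey-type spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a wavelet series with independent random coefficients belongs, with probability 1, to a Besov space, a Triebel--Lizorkin space or a Besov-type space. Sobolev spaces, BMO and the $Q$ spaces are included, and each coefficient may have its own arbitrary distribution. The main tool is a converse of the Borel--Cantelli lemma for norms of Carleson type. When the distribution depends only on the resolution level, the criteria simplify and are explicit on the whole Morrey scale. We then show that a Poisson expansion in an overcomplete wavelet dictionary has, after a deterministic centring, the same regularity as an explicit orthogonal series. The Besov cases of these results answer two questions of Bochkina.
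\end{abstract}

\section{Introduction}

In the Bayesian approach to the regression problem
\[
Y_i=f(i/n)+\epsilon_i,\qquad i=1,\dots,n,
\]
a prior for $f$ is often built by drawing its wavelet coefficients independently. In the usual sparse model, a coefficient at level $j$ vanishes with probability $1-\pi_j$ and otherwise equals $\tau_j\xi$, where $\xi$ has distribution $H$. To interpret such a prior one needs to know which smoothness spaces contain its realisations.

Abramovich, Sapatinas and Silverman \cite{ASS98} answered this for the Besov spaces $B^s_{p,q}$ when $H$ is normal and $\pi_j,\tau_j$ have a parametric form; see also \cite{Cio}. Bochkina \cite[Theorem 2]{Boc} considered general sequences and $p,q\ge1$. She assumed moment or extreme value conditions on $H$, and that $2^j\pi_j$ increases to infinity, converges or is summable. She asked for a criterion bearing on the hyperparameters and on $H$ jointly. Horst, Jahn and Voigtlaender \cite{HJV} treat $\R^d$ and all $0<p,q\le\infty$, for parametric weights and under moment conditions on $H$ (boundedness if $p=\infty$). Aubry and Jaffard \cite{AJ} compute regularity exponents for general level-dependent laws. Esser, Jaffard and Vedel \cite{EJV} study boundedness and H\"older regularity under identically distributed multipliers.

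A second model places wavelets at the points of a Poisson process. Its Besov regularity was found in \cite{ASS00} for normal coefficients and power law parameters. Theorem 5 of \cite{Boc} allows monotone parameters, with finite variance and $p<\infty$. The case $p=\infty$ and a criterion free of side conditions are left open there. For related expansions, \cite{WCT} gives sufficient conditions for Besov regularity and \cite{SS} bounds the modulus of continuity.

Our aim is to remove the distributional assumptions in both models, and to do so beyond the Besov scale. A Besov norm is built from independent levels, and the criterion for it follows quickly from classical inequalities \cite{HJ,JS,Nag}. Spaces such as BMO are harder, because their norm is a supremum of infinitely many dependent local norms. We prove that the Borel--Cantelli condition for these local norms is nevertheless necessary, and we evaluate it from the laws of the coefficients. The closest results we know are the zero--one laws for random Carleson sequences in the disc \cite{CHKW,CDL,HM}, in which the mass of a point is fixed by its position. For the Poisson model we prove a transference theorem that reduces every case to the orthogonal one.

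Section~\ref{sec:def} defines the spaces. Section~\ref{sec:level} treats laws that depend only on the level, and Section~\ref{sec:general} treats arbitrary independent coefficients. The continuous wavelet transform is the subject of Section~\ref{sec:cwt}, and Section~\ref{sec:disc} is a short discussion. The proofs are in the appendices.

\section{Wavelet transform and function spaces}\label{sec:def}

\subsection{Orthogonal wavelet transform and probability model}

Let $\T=[0,1)$ with the periodic distance. Let $\D_j$ be the set of its dyadic intervals of length $2^{-j}$, and $\D=\bigcup_{j\ge0}\D_j$. Throughout, $j$ denotes the level of $J\in\D$ and $n$ the level of $I\in\D$. For $J=[k2^{-j},(k+1)2^{-j})$ and a compactly supported function $h$ on $\R$, let $h_J$ be the periodisation of $2^{j/2}h(2^j\cdot-k)$.

Fix $j_0\ge1$ and a compactly supported orthonormal wavelet $\psi$ with scaling function $\phi$. We consider
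\begin{equation}\label{eq:f}
f=\sum_{J\in\D_{j_0}}u_J\phi_J+\sum_{j\ge j_0}\sum_{J\in\D_j}w_J\psi_J ,
\end{equation}
where the $w_J$ are independent real random variables. The finitely many $u_J$ play no role. Given $s\in\R$, put
\[
X_J=2^{j(s+1/2)}|w_J|\quad(j\ge j_0),\qquad X_J=0\quad(j<j_0).
\]

\subsection{Function spaces}

Let $A\in\{B,F\}$, $0<p,q\le\infty$ and $0\le\kappa\le1/p$, with $p<\infty$ if $A=F$. For a nonnegative array $x=(x_J)$ write $x^{[j]}=\sum_{J\in\D_j}x_J1_J$, and set
\[
N_I(x)=|I|^{-\kappa}\times
\begin{cases}
\big\|\big(\|x^{[j]}\|_{L^p(I)}\big)_{j\ge n}\big\|_{\ell^q},&A=B,\\[3pt]
\big\|\,\|(x^{[j]})_{j\ge n}\|_{\ell^q}\big\|_{L^p(I)},&A=F,
\end{cases}
\qquad N(x)=\sup_{I\in\D}N_I(x).
\]
We say that $f\in\A$ if $N(X)<\infty$. For sufficiently regular wavelets this is the wavelet description of the Besov-type and Triebel--Lizorkin-type spaces \cite{FJ,YSY}, and we take it as the definition. Membership is a tail event, so it has probability 0 or 1.

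For $\kappa=0$ we have $N=N_\T$ and obtain the usual spaces $B^s_{p,q}$ and $F^s_{p,q}$, including the Sobolev spaces $F^s_{p,2}$, $1<p<\infty$. The range $0<\kappa<1/p$ contains the Sobolev--Morrey spaces and $Q_\alpha=B^{\alpha,1/2-\alpha}_{2,2}$, $0<\alpha<1/2$. At the endpoint, by \cite[Corollary 5.7]{FJ},
\begin{equation}\label{eq:FJ}
F^{s,1/p}_{p,q}=B^{s,1/q}_{q,q}=F^s_{\infty,q},
\end{equation}
and $F^0_{\infty,2}$ is BMO.

Put $r=\min(1,p,q)$ and let $e_J$ be the unit array at $J$. Two properties are immediate from the definition.
\begin{itemize}
\item[(N1)] $x\mapsto N_I(x^{1/r})^r$ is a mixed Lebesgue norm with exponents at least 1. In particular, $N_I^r$ and $N^r$ are monotone, subadditive and continuous along increasing sequences.
\item[(N2)] $N_J(e_J)=|J|^{1/p-\kappa}$. If $J\subseteq I$ and $x$ is supported on the subintervals of $J$, then $N_I(x)=(|J|/|I|)^\kappa N_J(x)$.
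\end{itemize}

\subsection{Notation for the criteria}

We truncate each coefficient at the value where it alone has norm 1:
\[
\bX_J=\min(X_J,|J|^{\kappa-1/p}).
\]
Let $\chi_u(x)=\min(x^u,1)$ for $u<\infty$, and $\chi_\infty(x)=1\{x>1\}$. The \emph{Cram\'er function} of a nonnegative random variable $S$ is
\[
R(y)=\sup_{t\ge0}\{ty-\log\E e^{tS}\},\qquad y\ge0 .
\]
It is convex and nondecreasing, and it vanishes for $y\le\E S$. We write $\E[Y;E]$ for $\E(Y1_E)$.

\section{Orthogonal wavelet transform with level-dependent laws}\label{sec:level}

\subsection{Regularity properties}

Suppose that all $X_J$, $J\in\D_j$, are distributed as one variable $X_j$. Let $\bX_j=\min(X_j,2^{j(1/p-\kappa)})$, and for $p<\infty$ let $R_j$ be the Cram\'er function of $\bX_j^p$. In the sparse model, $X_j$ equals $\sigma_j|\xi|$ with probability $\pi_j$ and is zero otherwise, where $\sigma_j=2^{j(s+1/2)}\tau_j$. Nothing is assumed about $\pi_j$, $\tau_j$ or $H$.

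\begin{theorem}\label{th:level}
We have $f\in\A$ almost surely if and only if
\begin{equation}\label{eq:H1}
\sum_j2^j\,\PP\big(X_j>C2^{j(1/p-\kappa)}\big)<\infty\quad\text{for some }C>0
\end{equation}
and the relevant one of the following conditions holds.
\begin{enumerate}
\item $B^s_{p,q}$ with $q<\infty$. With $Z_j=2^{-j/p}\bX_j$ and $b_j=\inf\{b>0:2^j\E\chi_p(Z_j/b)\le1\}$,
\[
\sum_j\big(b_j^q+2^j\E[Z_j^q;Z_j>b_j]\big)<\infty .
\]
\item $B^s_{p,\infty}$ with $p<\infty$. For some $C$, $\ \sum_j\exp\{-2^jR_j(C)\}<\infty$.
\item $F^s_{p,q}$ with $p<\infty$. For some $C$, $\ \sum_j\big(\E\chi_q(\bX_j/C)+\E[\bX_j^p;\bX_j>C]\big)<\infty$.
\item $\A$ with $0<\kappa<1/p$. Almost surely $f\in A^s_{p,q}$, which is decided by cases 1--3.
\item $B^{s,1/p}_{p,q}$ with $p,q<\infty$. We have $\sum_j(\E\bX_j^p)^{q/p}<\infty$ and
\begin{equation}\label{eq:window}
\sup_{n\ge j_0}\ \sup\Big\{\sum_{0\le m\le\log_2n}y_m^{q/p}:\ y_m\ge0,\ \sum_{0\le m\le\log_2n}2^mR_{n+m}(y_m)\le n\Big\}<\infty .
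\end{equation}
\end{enumerate}
For $B^{s,1/p}_{p,\infty}$, including $B^s_{\infty,\infty}$, condition \eqref{eq:H1} alone is the criterion.
\end{theorem}

By \eqref{eq:FJ}, the list covers every space of Section~\ref{sec:def}. The Besov cases give the joint condition on $(\pi_j,\tau_j,H)$ asked for in \cite{Boc}.

Case 4 says that, for these random series, $\A$ cannot be distinguished from $A^s_{p,q}\cap B^{s+\kappa-1/p}_{\infty,\infty}$. At $\kappa=1/p$ there is a further obstruction. Some of the $2^n$ intervals of level $n$ carry an exponentially unlikely cluster of coefficients on the next $\log_2n$ levels, and \eqref{eq:window} measures its size.

\subsection{Examples}

\begin{enumerate}
\item \textbf{Sobolev regularity.} Suppose $\sum_j\pi_j<\infty$ and $p<\infty$. The terms involving bounded values of $\bX_j$ in case 3 are then summable. So, for every $q$ and $H$,
\[
f\in F^s_{p,q}\ \text{a.s.}\iff\sum_j\pi_j\,\E\min(\sigma_j^p|\xi|^p,2^j)<\infty .
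\]

\item \textbf{BMO.} Take $s=0$, $j_0=3$, $|\xi|=1$, $\pi_j=j^{-2}$ and $\sigma_j=(\log j)^{-\alpha}$ with $\alpha\ge0$. Then $f$ lies in $B^0_{\infty,\infty}$ and in $F^0_{p,2}$ for all $p<\infty$. In case 5 with $p=q=2$ we have $R_j(\sigma_j^2)=2\log j$, and $R_j(y)=\infty$ for $y>\sigma_j^2$. The inner supremum in \eqref{eq:window} is thus at most $(1+\log_2n)\sigma_n^2$. For large $n$ this order is attained by taking $y_m=\sigma_{n+m}^2$ for $2^m\le\sqrt n$ and $y_m=0$ otherwise. Hence $f\in\mathrm{BMO}$ almost surely if and only if $\alpha\ge1/2$.

\item \textbf{Slowly growing $2^j\pi_j$.} Take $p<\infty$, $1\le|\xi|\le2$, $2^j\pi_j=\log\log j$ and $\sigma_j=\pi_j^{-1/p}$. Then $\|X^{[j]}\|_p^p\ge\mathcal N_j/\log\log j$, where the $\mathcal N_j\sim\mathrm{Bin}(2^j,\pi_j)$ are independent. For every $C$, the probability that $\mathcal N_j>C\log\log j$ is eventually at least a negative power of $\log j$. Hence $f\notin B^s_{p,\infty}$ almost surely, although $\sigma_j\pi_j^{1/p}$ is bounded. So the case $q=\infty$ of \cite[Theorem 2(1)]{Boc} needs an additional hypothesis, and case 2 above gives the exact condition.
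\end{enumerate}

\section{General case, orthogonal wavelet transform}\label{sec:general}

Now each $w_J$ has its own law. This covers spatially varying priors. It also covers the posterior of an independent prior in the white noise model, whose coefficients are independent with laws that depend on the data.

For a countable independent family $U=(U_i)$ of nonnegative variables, $0<u\le\infty$ and $0<v<\infty$, put
\begin{equation}\label{eq:M}
M_{u,v}(U)=b^v+\sum_i\E[U_i^v;U_i>b],\qquad b=\inf\Big\{t>0:\sum_i\E\chi_u(U_i/t)\le1\Big\},
\end{equation}
with $\inf\emptyset=\infty$. For $p<\infty$, $I\in\D_n$ and $m\ge0$, let $R_{I,m}$ be the Cram\'er function of
\[
S_{I,m}=|I|^{-\kappa p}\sum_{J\in\D_{n+m},\,J\subseteq I}|J|\bX_J^p .
\]
By independence, $\log\E e^{tS_{I,m}}$ is a sum of terms that each involve one coefficient. Finally, let
\[
\mathcal R_I(C)=\inf\Big\{\sum_{m\ge0}R_{I,m}(y_m):\ y_m\ge0,\ \|y\|_{\ell^{q/p}}>C\Big\}.
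\]

\begin{theorem}\label{th:general}
Let the $w_J$ be arbitrary independent real random variables. Then $f\in\A$ almost surely if and only if
\begin{equation}\label{eq:H2}
\sum_J\PP\big(X_J>C|J|^{\kappa-1/p}\big)<\infty\quad\text{for some }C>0
\end{equation}
and the relevant one of the following conditions holds.
\begin{enumerate}
\item $B^s_{p,q}$ with $q<\infty$: $\ \sum_jM_{p,q}\big((2^{-j/p}\bX_J)_{J\in\D_j}\big)<\infty$.
\item $B^s_{p,\infty}$ with $p<\infty$: $\ \sum_j\exp\{-R_{\T,j}(C)\}<\infty$ for some $C$. For $B^s_{\infty,\infty}$ there is no further condition.
\item $F^s_{p,q}$ with $p<\infty$: $\ \int_\T M_{q,p}\big((\bX_J)_{J\ni z}\big)\,dz<\infty$.
\item $B^{s,\kappa}_{p,q}$ with $\kappa>0$: $\ \sum_{I\in\D}\exp\{-\mathcal R_I(C)\}<\infty$ for some $C$.
\item $F^{s,\kappa}_{p,q}$ with $\kappa>0$: $\ \sum_{I\in\D}\PP(N_I(\bX)>C)<\infty$ for some $C$.
\end{enumerate}
\end{theorem}

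For BMO and its relatives the criterion has a product form.

\begin{corollary}\label{cor:bmo}
Let $q<\infty$. Then $f\in F^s_{\infty,q}$ almost surely if and only if, for some $C$,
\[
\sum_J\PP(X_J>C)<\infty\quad\text{and}\quad
\sum_{I\in\D}\ \inf_{t\ge0}\ e^{-Ct}\prod_{J\subseteq I}\E\exp\Big\{t\frac{|J|}{|I|}\chi_q(X_J)\Big\}<\infty .
\]
\end{corollary}

With $q=1$, this decides when arbitrary independent masses $|J|X_J$ form a Carleson measure on the dyadic tree.

\section{Continuous wavelet transform}\label{sec:cwt}

\subsection{Probabilistic model}

The dictionary is generated by a real function $g\ne0$, which may be $\psi$ itself.

\medskip\noindent\textbf{Assumption W.} \emph{For some noninteger $\rho>\max(s,\,1/r-1-s)$, the functions $\phi,\psi,g$ are compactly supported and belong to the H\"older class $C^\rho$. Both $\psi$ and $g$ are orthogonal to the polynomials of degree at most $\lfloor\rho\rfloor$.}

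\medskip
For $p,q\ge1$ and $s>0$ the requirement on $\rho$ is simply $\rho>s$.

For $\lambda=(a,b,\omega)\in[2^{j_0},\infty)\times\T\times\R$, let $g_\lambda$ be the periodisation of $a^{1/2}g(a(\cdot-b))$. Let $\Pi$ be a Poisson process of such points. We assume only that its intensity $\nu$ is finite on each cell $\Lambda_J=[2^j,2^{j+1})\times J\times\R$. The model is
\begin{equation}\label{eq:cwt}
f=\sum_{j\ge j_0}\sum_{J\in\D_j}f^J,\qquad f^J=\sum_{\lambda\in\Pi\cap\Lambda_J}\omega g_\lambda .
\end{equation}
Such a series belongs to $\A$ if each of its wavelet and scaling coefficients converges as a series in $j$, and the limits are the coefficients of an element of $\A$. The model of \cite{ASS00,Boc} corresponds to
\begin{equation}\label{eq:ASS}
\nu(da,db,d\omega)=\mu(a)\,da\,db\ \PP(\tau(a)\xi\in d\omega).
\end{equation}

\subsection{Regularity properties}

Let $V_J=\sum_{\lambda\in\Pi\cap\Lambda_J}|\omega|$, and let $W_J$ be independent variables with
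\[
\E e^{izW_J}=\exp\Big\{-2\int_{\Lambda_J}(1-\cos z\omega)\,d\nu\Big\}.
\]
Define the deterministic series
\[
\bar f=\sum_{j\ge j_0}\sum_{J\in\D_j}\int_{\Lambda_J\cap\{|\omega|\le\theta_J\}}\omega g_\lambda\,d\nu,\qquad
\theta_J=\inf\Big\{t>0:\int_{\Lambda_J}\chi_2(|\omega|/t)\,d\nu\le1\Big\}.
\]

\begin{theorem}\label{th:cwt}
Under Assumption W, the series \eqref{eq:cwt} belongs to $\A$ with probability 0 or 1. The probability is 1 if and only if
\[
\bar f\in\A\qquad\text{and}\qquad\sum_JW_J\psi_J\in\A\ \text{almost surely.}
\]
If $\sup_J\nu(\Lambda_J)<\infty$, it is 1 if and only if $\sum_JV_J\psi_J\in\A$ almost surely.
\end{theorem}

The centring $\bar f$ vanishes if $\nu$ is symmetric in $\omega$. It also vanishes under \eqref{eq:ASS}, because $\theta_J$ then depends only on $j$ and $\int_\T g_\lambda\,db=0$. So Theorem~\ref{th:level}, applied to $(W_J)$, is a necessary and sufficient condition on $(\mu,\tau,H)$. It holds for every locally integrable $\mu$, without monotonicity, symmetry or moments.

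We spell out the case $p=\infty$ left open in \cite{Boc}. There $\mu$ is decreasing, and hence bounded. Define measures $\nu_j$ on $(0,\infty)$ by
\[
\nu_j(y,\infty)=2^{-j}\int_{2^j}^{2^{j+1}}\mu(a)\,\PP\big(2^{j(s+1/2)}\tau(a)|\xi|>y\big)\,da,
\]
and put
\[
\beta_j=\inf\{y>0:2^j\nu_j(y,\infty)\le1\},\qquad
\gamma_j=\inf\Big\{x>\beta_j:\int_{(0,\beta_j]}(e^{jy/x}-1)\,\nu_j(dy)\le j\Big\}.
\]

\begin{corollary}\label{cor:infty}
Assume W and \eqref{eq:ASS} with $\mu$ bounded, and let $0<q\le\infty$. Then $f\in B^s_{\infty,q}$ almost surely if and only if
\[
(\gamma_j)\in\ell^q\qquad\text{and}\qquad\sum_j2^j\int_{(\beta_j,\infty)}\chi_q(y/C)\,\nu_j(dy)<\infty\ \text{ for some }C.
\]
\end{corollary}

For example, let $\mu\equiv1$, let $\xi$ be standard normal and let $\tau(a)=\tau_j$ on $[2^j,2^{j+1})$. Then $\beta_j\asymp\sigma_j\sqrt j$ and $\gamma_j\asymp\sigma_jj/\sqrt{\log j}$, and the first condition implies the second. The criterion is therefore $(\sigma_jj/\sqrt{\log j})\in\ell^q$. For the orthogonal model with $\pi_j=1$ it is $(\sigma_j\sqrt j)\in\ell^q$. The two models, which agree for the power laws of \cite{ASS00}, thus differ in general even for normal coefficients.

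\section{Discussion}\label{sec:disc}

For level-dependent laws, and for the Poisson model \eqref{eq:ASS}, the criteria are explicit in every space considered. For laws that also depend on position, they are explicit for all Besov, Triebel--Lizorkin and Besov-type spaces. One case is less complete. For position-dependent laws and $F^{s,\kappa}_{p,q}$ with $0<\kappa<1/p$ and $p\ne q$, Theorem~\ref{th:general} reduces the problem to the tails of the individual local norms, and we have no closed formula for those tails. We have also not treated generators without vanishing moments, such as the pulses of \cite{SS}.

\appendix

\section{Inequalities for independent random variables}

The lemmas of this appendix are versions of known results, proved here in the form we need. Lemma~\ref{lem:HJ} is Hoffmann-J{\o}rgensen's stopping argument \cite{HJ}, and Lemma~\ref{lem:mom} is of Johnson--Schechtman type \cite{JS}. Lemma~\ref{lem:cramer} is in the spirit of Nagaev's criterion for the strong law \cite{Nag}. For comparison arguments like Lemma~\ref{lem:comp}, see \cite{KW}. The letter $K$ denotes constants that may change from line to line and never depend on an interval or a level.

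\begin{lemma}\label{lem:HJ}
Let $\Phi$ be a monotone subadditive functional of nonnegative sequences, continuous along increasing sequences, with $\Phi(0)=0$. Let $U_i\ge0$ be independent with $\Phi(U_ie_i)\le c$. Then, for $t\ge0$ and integers $k\ge1$,
\[
\PP\big(\Phi(U)>k(t+c)\big)\le\PP(\Phi(U)>t)^k .
\]
In particular, if $\Phi(U)<\infty$ almost surely, then all its moments are finite.
\end{lemma}

\begin{proof}
It suffices to treat finitely many variables. Read them in order, and close a block as soon as its $\Phi$-value exceeds $t$. A closed block has value at most $t+c$, and the unfinished block has value at most $t$. So the event on the left forces $k$ closed blocks. Given the blocks closed so far, the unread variables keep their law, so another block closes with probability at most $\PP(\Phi(U)>t)$.
\end{proof}

\begin{lemma}\label{lem:mom}
In \eqref{eq:M}, $\sum_i\PP(U_i>b)\le1$ and $\E\|U\|_{\ell^u}^v\asymp M_{u,v}(U)$, with constants depending only on $u,v$.
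\end{lemma}

\begin{proof}
If $0<t<b$, some finite sum $S=\sum\chi_u(U_i/t)$ has $\E S>1$, so $\E S^2\le2(\E S)^2$. The Paley--Zygmund inequality gives $\PP(\|U\|_u\ge2^{-1/u}t)\ge1/8$. Hence $b^v\le K\E\|U\|_u^v$, and we may assume $b<\infty$.

Letting $t\downarrow b$ gives $\sum\PP(U_i>b)\le1$. Put $U_i'=U_i1\{U_i>b\}$, and let $\mathcal N_i$ be the number of $l\ne i$ with $U_l>b$. Then
\[
\sum_i\frac{(U_i')^v}{1+\mathcal N_i}\le\|U'\|_u^v\le\sum_i(1+\mathcal N_i)^{v/u}(U_i')^v .
\]
Here $\mathcal N_i$ is independent of $U_i$, $\E\mathcal N_i\le1$ and $\E e^{\mathcal N_i}\le e^{e-1}$. Thus $\E\|U'\|_u^v\asymp\sum\E(U_i')^v$.

It remains to show that $\E\|U-U'\|_u^v\le Kb^v$. This is clear if $b=0$ or $u=\infty$. Otherwise $\|U-U'\|_u^u\le b^uS$ with $S=\sum\chi_u(U_i/b)$, and $\E S\le1$ gives $\E e^S\le e^{e-1}$.
\end{proof}

\begin{lemma}\label{lem:cramer}
Let $S$ be a countable sum of independent variables with values in $[0,c]$, and let $R$ be its Cram\'er function. For $y\ge0$:
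\begin{enumerate}
\item[(a)] $\PP(S\ge y)\le e^{-R(y)}$, and for a finite sum $\PP(R(S)>t)\le e^{-t}$;
\item[(b)] $y\le2\E S+cR(y)$;
\item[(c)] $\PP(S\ge y/3-c)\ge\frac14e^{-R(y)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) is Chernoff's. The second follows by applying it to the points of the half-line $\{y:R(y)>t\}$. For (b), take $t=1/c$ in the definition of $R$ and use $\log\E e^{S/c}\le(e-1)\E S/c$.

For (c) we may assume that $y/3>c$ and $\PP(S>y/3-c)<1/4$. Take any $\delta$ with $\PP(S>y/3-c)<\delta\le1/4$. Lemma~\ref{lem:HJ} gives $\PP(S>ky/3)\le\delta^k$. Choose $t$ with $e^{ty/3}=\delta^{-1/2}$. Then
\[
\E e^{tS}\le\sum_{k\ge0}\delta^{-(k+1)/2}\delta^k\le2\delta^{-1/2}.
\]
So $e^{-R(y)}\le e^{-ty}\E e^{tS}\le2\delta$, and we let $\delta$ decrease to $\PP(S>y/3-c)$.
\end{proof}

\begin{lemma}\label{lem:comp}
(a) Let $Y$ be any nonnegative random array and $d$ a deterministic one. If $\PP(Y_J\ge d_J)\ge1/4$ for all $J$ and $\PP(N(Y)\le C)\ge7/8$, then $N(d)\le8^{1/r}C$. The same holds for the $\ell^v$ quasi-norm, with $\min(1,v)$ in place of $r$.

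(b) Let $U,Y$ be nonnegative arrays, each with independent entries. Suppose that $\PP(U_J>Kt)\le K\PP(Y_J>t)$ for all $J$ and $t>0$. If $N(Y)<\infty$ almost surely, then $N(U)<\infty$ almost surely.
\end{lemma}

\begin{proof}
(a) We have $d_J^r\le8\E[Y_J^r;N(Y)\le C]$. Apply Minkowski's inequality, using (N1).

(b) We may take $K$ to be an integer. Give each $J$ one of $K$ colours, uniformly and independently. The part of $U$ of a given colour has independent entries that are stochastically smaller than those of $KY$, so its $N$-value is finite almost surely. The array $U$ is the sum of these $K$ parts.
\end{proof}

\section{Proofs of Theorems \ref{th:level} and \ref{th:general}}

\subsection{A converse of the Borel--Cantelli lemma}

\begin{lemma}\label{lem:BC}
Let $\kappa>0$. Then $N(\bX)<\infty$ almost surely if and only if $\sum_{I\in\D}\PP(N_I(\bX)>C)<\infty$ for some $C$.
\end{lemma}

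\begin{proof}
If $I',I''$ are the halves of $I$ and $x\le\bX$, then (N1) and (N2) give
\begin{equation}\label{eq:halves}
N_I(x)^r\le1+N_{I'}(x)^r+N_{I''}(x)^r .
\end{equation}
If the series converges, then almost surely $N_I(\bX)\le C$ for all but finitely many $I$. The remaining values are finite by \eqref{eq:halves}.

Conversely, choose $C$ with $\PP(N(\bX)\le C)\ge1/2$. Fix a level $j^*$ and let $Y$ be $\bX$ with the levels above $j^*$ set to zero. Visit the intervals of level at most $j^*$ in a fixed order, finer levels first, modifying $Y$ as follows. If the current array $x$ has $N_I(x)>C$ when $I$ is visited, \emph{mark} $I$ and erase all entries $x_J$ with $J\subseteq I$. Let $\mathcal N$ be the number of marked intervals.

\emph{Step 1: the marks control all excesses.} By \eqref{eq:halves}, the piece erased at a marked $J$ has $N_J^r\le C_1:=1+2C^r$. Just after the visit to $I$, the current array has $N_I\le C$. On the subintervals of $I$, it differs from $Y$ by the pieces erased at marked $J\subseteq I$. By (N1) and (N2),
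\[
N_I(Y)^r\le C^r+C_1\sum_{J\subseteq I,\ J\text{ marked}}(|J|/|I|)^{\kappa r}.
\]
Each $J$ has one ancestor on each coarser level, so
\begin{equation}\label{eq:excess}
\sum_I\big(N_I(Y)^r-C^r\big)_+\le\frac{C_1\,\mathcal N}{1-2^{-\kappa r}} .
\end{equation}

\emph{Step 2: $\E\mathcal N\le1$.} Fix $J_1,\dots,J_k$, listed in the order of the visits. Let $\mathcal U$ be the set of dyadic intervals contained in one of them. Let $Y'$ be $Y$ with the entries indexed by $\mathcal U$ set to zero.

Whether an interval is marked depends only on the entries inside it. The event that the first $k$ marks are $J_1,\dots,J_k$ equals $E_1\cap E_2$, where
\begin{align*}
E_1&=\{\text{the marked intervals in $\mathcal U$ are exactly }J_1,\dots,J_k\},\\
E_2&=\{N_I(Y')\le C\text{ for all $I\notin\mathcal U$ visited before }J_k\}.
\end{align*}
Indeed, suppose that $E_1$ holds, that $I\notin\mathcal U$, and that no interval outside $\mathcal U$ has been marked before $I$. Each $J_i$ is either disjoint from $I$, or contained in $I$ and already visited. So the array tested at $I$ agrees with $Y'$ inside $I$.

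For the same reason, on $E_1\cap E_2$ there is no further mark exactly when
\[
E_3=\{N_I(Y')\le C\text{ for all }I\notin\mathcal U\}
\]
holds. Now $E_3\subseteq E_2$, both events are independent of $E_1$, and $\PP(E_3)\ge1/2$ because $Y'\le\bX$. Hence
\[
\PP(E_1\cap E_2\cap E_3)=\PP(E_1)\PP(E_3)\ge\tfrac12\PP(E_1\cap E_2).
\]
Summing over $J_1,\dots,J_k$ gives $\PP(\mathcal N=k)\ge\frac12\PP(\mathcal N\ge k)$. This also holds for $k=0$. Thus $\PP(\mathcal N\ge k)\le2^{-k}$ and $\E\mathcal N\le1$.

Take expectations in \eqref{eq:excess} and let $j^*\to\infty$. By monotone convergence and Markov's inequality, $\sum_I\PP(N_I(\bX)^r>C^r+1)<\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th:general} and Corollary \ref{cor:bmo}}

By (N2), $X_J|J|^{1/p-\kappa}\le N(X)$. So the second Borel--Cantelli lemma shows that \eqref{eq:H2} is necessary. Under \eqref{eq:H2}, almost surely $\bX_J\le X_J\le\max(C,1)\bX_J$ for all but finitely many $J$. It therefore remains to decide when $N(\bX)<\infty$ almost surely.

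\medskip\noindent\emph{Cases 1 and 3.} By Lemma~\ref{lem:HJ} with $\Phi=N^r$, almost sure finiteness of $N(\bX)$ is equivalent to finiteness of any one of its moments. In the two cases, respectively,
\[
\E N(\bX)^q=\sum_j\E\|(2^{-j/p}\bX_J)_{J\in\D_j}\|_p^q,\qquad
\E N(\bX)^p=\int_\T\E\|(\bX_J)_{J\ni z}\|_q^p\,dz .
\]
Apply Lemma~\ref{lem:mom}.

\medskip\noindent\emph{Case 2.} If $p=\infty$, then $N(\bX)\le1$. Otherwise $N(\bX)^p=\sup_jS_{\T,j}$ is a supremum of independent variables. It is finite almost surely if and only if $\sum_j\PP(S_{\T,j}\ge C)<\infty$ for some $C$. For any sum $S$ of independent $[0,1]$-valued variables, Lemma~\ref{lem:cramer} gives
\begin{equation}\label{eq:two}
\tfrac14e^{-R(3C+3)}\le\PP(S\ge C)\le e^{-R(C)},
\end{equation}
and the claim follows.

\medskip\noindent\emph{Case 5} is Lemma~\ref{lem:BC}. Corollary~\ref{cor:bmo} follows from Lemma~\ref{lem:BC} and \eqref{eq:two}, since for that space $N_I(\bX)^q=\sum_{J\subseteq I}\chi_q(X_J)|J|/|I|$.

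\medskip\noindent\emph{Case 4.} Put $v=q/p$ and $c_m=2^{-m\kappa p}$, and drop $I$ from $S_{I,m}$ and $R_{I,m}$. The $S_m$ are independent, the summands of $S_m$ lie in $[0,c_m]$, and $N_I(\bX)^p=\|(S_m)\|_v$. Call $\sum_mR_m(y_m)$ the \emph{cost} of $y$. For $u\ge1$, let $m_0=\lceil(\kappa p)^{-1}\log_2u\rceil$. Then
\begin{equation}\label{eq:m0}
4^{m_0}\le Ke^{u/2},\qquad uc_m\le c_{m-m_0}\quad(m\ge m_0),
\end{equation}
with $K$ independent of $u$.

\emph{Sufficiency.} All but finitely many $I$ have $\mathcal R_I(C)>1$. Take such an $I$, and $1\le u<\mathcal R_I(C)$. Every vector of cost at most $u$ has $\ell^v$ norm at most $C$. In particular, $\|(\E S_m)\|_v\le C$.

Let $\Gamma_m=R_m(S_m)$. By Lemma~\ref{lem:cramer}(a), $\PP(\Gamma_m>t)\le e^{-t}$ and so $\E e^{\Gamma_m/2}\le2$. Outside an event of probability at most $2^{m_0}e^{-2u}+\sum_{l\ge0}e^{-u-l}\le Ke^{-u}$, we therefore have
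\[
\sum_{m<m_0}\Gamma_m\le4u,\qquad\Gamma_m\le u+m-m_0\quad(m\ge m_0).
\]
By convexity, the vector $(S_m/4)_{m<m_0}$, extended by zeros, then has cost at most $u$, and hence norm at most $C$. For $m\ge m_0$, Lemma~\ref{lem:cramer}(b) and \eqref{eq:m0} give
\[
S_m\le2\E S_m+(1+m-m_0)c_{m-m_0}.
\]
Thus $N_I(\bX)^p\le C'$, with $C'$ independent of $I$ and $u$. Letting $u\uparrow\mathcal R_I(C)$ gives $\PP(N_I(\bX)^p>C')\le Ke^{-\mathcal R_I(C)}$, and Lemma~\ref{lem:BC} applies.

\emph{Necessity.} By Lemma~\ref{lem:BC}, there is $C_0$ with
\[
\sum_I\PP(N_I(\bX)^p>C_0)<\infty,\qquad\PP(N(\bX)^p\le C_0)\ge7/8 .
\]
Lemma~\ref{lem:cramer}(c) gives $\PP(S_m\ge\E S_m/3-c_m)\ge1/4$. Hence, by Lemma~\ref{lem:comp}(a), $\|(\E S_m)\|_v\le K$ uniformly in $I$.

Let $y$ have cost at most $u$, where $u\ge1$. For $m\ge m_0$, Lemma~\ref{lem:cramer}(b) gives $y_m\le2\E S_m+c_{m-m_0}$. Next apply Lemma~\ref{lem:cramer}(c) at $y_m/2$, and use independence, convexity and \eqref{eq:m0}:
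\[
\PP\big(S_m\ge y_m/6-c_m\text{ for all }m<m_0\big)\ge4^{-m_0}e^{-u/2}\ge e^{-u}/K .
\]
On this event $\|y\|_v\le K_1(N_I(\bX)^p+1)$, with $K_1$ independent of $I,u,y$.

Put $C=K_1(C_0+1)$. If $\mathcal R_I(C)<\infty$, take $u=\mathcal R_I(C)+1$ and a vector $y$ of cost at most $u$ with $\|y\|_v>C$. The event above then forces $N_I(\bX)^p>C_0$. So $e^{-\mathcal R_I(C)}\le K\PP(N_I(\bX)^p>C_0)$, which is summable. \qed

\subsection{Proof of Theorem \ref{th:level}}

Condition \eqref{eq:H1} is \eqref{eq:H2}. The mean of $k$ independent copies of $\bX_j^p$ has Cram\'er function $kR_j$. Hence cases 1 and 2 are those of Theorem~\ref{th:general}. For $B^{s,1/p}_{p,\infty}$ we have $N(\bX)\le1$.

\medskip\noindent\emph{Case 3.} By Theorem~\ref{th:general}, the criterion is $M_{q,p}((\bX_j)_j)<\infty$. This implies the stated condition for any $C>b$. Conversely, the stated condition gives $b<\infty$ by dominated convergence, and $\sum_j\E[\bX_j^p;b<\bX_j\le C]\le C^p$ by Lemma~\ref{lem:mom}.

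\medskip\noindent\emph{Case 4.} The functional defining $A^s_{p,q}$ is $N_\T\le N$, so the condition is necessary. Suppose it holds. Then $\E N_\T(\bX)^p<\infty$ by Lemma~\ref{lem:HJ}. With $\delta=1-\kappa p>0$, we claim that
\begin{equation}\label{eq:decay}
\E N_I(\bX)^p\le K2^{-n\delta/2},\qquad I\in\D_n,\ n\ge j_0 .
\end{equation}

Suppose first that $A=F$, or that $A=B$ and $q\le p$. Then $\sum_{I\in\D_n}|I|^{\kappa p}N_I^p\le N_\T^p$; for $A=B$ this is the reverse Minkowski inequality in $\ell^{q/p}$. The $2^n$ terms have the same law, and \eqref{eq:decay} follows.

Suppose next that $A=B$ and $q>p$. Jensen's inequality gives $\|(\E\bX_j^p)_j\|_{q/p}\le\E N_\T(\bX)^p$. Moreover, $\E S_{I,m}=2^{-n\delta}\E\bX_{n+m}^p$ and $\operatorname{Var}S_{I,m}\le c_m\E S_{I,m}$. Therefore
\[
\E N_I(\bX)^p\le\|(\E S_{I,m})_m\|_{q/p}+\sum_m(c_m\E S_{I,m})^{1/2}\le K2^{-n\delta/2}.
\]

By \eqref{eq:decay}, Markov's inequality and Lemma~\ref{lem:HJ} with $t=c=1$, we get $\PP(N_I(\bX)^r>2k)\le(K2^{-n\delta/2})^k$. For $k>2/\delta$ this is summable over $I$, and Lemma~\ref{lem:BC} applies.

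\medskip\noindent\emph{Case 5.} For $n\ge j_0$ we have $R_{I,m}=2^mR_{n+m}$, so $\mathcal R_I=\mathcal R_n$ depends only on $n$. The criterion of Theorem~\ref{th:general} becomes $\sum_n2^ne^{-\mathcal R_n(C)}<\infty$ for some $C$. This is equivalent to the following statement:
\begin{quote}
$(*)$ for all large $n$, the vectors of cost at most $n$ have $\ell^{q/p}$ norm bounded independently of $n$.
\end{quote}
Indeed, $(*)$ gives $\mathcal R_n(C)\ge n$ for some $C$ and all large $n$, so the series converges. Conversely, convergence and convexity give $\mathcal R_n(2C)\ge2\mathcal R_n(C)\ge n\log4>n$ for large $n$.

Applied to $y_m=\E\bX_{n+m}^p$, which has cost zero, $(*)$ gives the first condition of case 5. Applied to vectors supported on $m\le\log_2n$, it gives \eqref{eq:window}; small $n$ do not matter, since finite cost forces $y_m\le1$.

Conversely, if $y$ has cost at most $n$, Lemma~\ref{lem:cramer}(b) gives $y_m\le2\E\bX_{n+m}^p+n2^{-m}$. The first condition then controls the coordinates $m>\log_2n$, and \eqref{eq:window} controls the others. \qed

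\section{Proofs for the continuous wavelet transform}

\subsection{Passing between the dictionary and the basis}

Choose $\rho'\in(\lfloor\rho\rfloor,\rho)$ with $\rho'>\max(s,1/r-1-s)$. Choose also $2\le p_1<\infty$ and $s_1$ with $\rho'+1/p_1<s_1<\rho$. Let $\mathcal E$ be the subspace of the Bessel potential space $H^{s_1}_{p_1}(\R)$ formed by the functions that are supported in a fixed large interval and have vanishing moments up to order $\lfloor\rho\rfloor$. Write $\|\cdot\|$ for its norm.

The space $\mathcal E$ embeds in $C^{\rho'}$. It has type 2, being isometric to a subspace of $L^{p_1}$. For $\lambda\in\Lambda_J$ we have $g_\lambda=(h^\lambda)_J$, where $h^\lambda$ is a bounded dilation and translation of $g$. Thus $\|h^\lambda\|\le K$, and
\[
f^J=(G^J)_J,\qquad G^J=\sum_{\lambda\in\Pi\cap\Lambda_J}\omega h^\lambda .
\]

Call $I$ and $J$ \emph{near} if their distance is at most $K_0\max(|I|,|J|)$. We fix $K_0$ so large that $\langle h_J,\psi_I\rangle=0$ for $h\in\mathcal E$ unless $I$ and $J$ are near. Taylor expansion of the coarser function against the vanishing moments of the finer one gives
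\begin{equation}\label{eq:kernel}
|\langle h_J,\psi_I\rangle|\le K\|h\|\,2^{-|j-n|(\rho'+1/2)}.
\end{equation}
The same statements hold for $\phi_I$, $I\in\D_{j_0}$. For $m\in\mathbb Z$, let $(T_mx)_I$ be the sum of $x_J$ over those $J\in\D_{n+m}$ that are near $I$. The next lemma is the almost diagonal estimate of Frazier and Jawerth \cite{FJ} in our setting.

\begin{lemma}\label{lem:ad}
(a) For $0<t<r$, $\ N(T_mx)\le K(1+|m|)^{1/r}2^{m_+/t}N(x)$.

(b) If $h^J\in\mathcal E$ and the array $U_J=2^{j(s+1/2)}\|h^J\|$ has $N(U)<\infty$, then $\sum_J(h^J)_J\in\A$.
\end{lemma}

\begin{proof}
(a) Fix $Q\in\D_l$, and consider first the levels $n\ge l$ with $n+m\ge l$. On $Q$, these levels of $T_mx$ involve only entries of $x$ lying in a bounded number of intervals of $\D_l$. Let $\tilde x$ be the restriction of $x$ to the subintervals of those intervals. With $\mathcal M$ the Hardy--Littlewood maximal operator,
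\[
(T_mx)^{[n]}\le K2^{m_+/t}\big(\mathcal M[(\tilde x^{[n+m]})^t]\big)^{1/t}\quad\text{on }Q .
\]
The operator $\mathcal M$ is bounded on $L^{p/t}$, and on $L^{p/t}(\ell^{q/t})$ if $p<\infty$ \cite{FS}. So these levels contribute at most $K2^{m_+/t}N(x)$ to $N_Q(T_mx)$.

At most $|m|$ levels remain. They involve intervals $J$ larger than $Q$, boundedly many for each $I$, and these satisfy $x_J\le N(x)|Q|^{\kappa-1/p}$. Each such level contributes at most $KN(x)$. Now use (N1).

(b) By \eqref{eq:kernel}, the normalised coefficients of the series converge absolutely and are bounded by the array
\[
K\sum_{m\le0}2^{m(\rho'-s)}T_mU+K\sum_{m>0}2^{-m(\rho'+s+1)}T_mU ,
\]
provided this array is finite. Choose $t<r$ with $1/t<\rho'+s+1$. By (a) and (N1), the array has finite $N$-value. The scaling coefficients satisfy the same bound as the coefficients of level $j_0$.
\end{proof}

Let $\Pi'$ be an independent copy of $\Pi$, and let $\tilde G^J$ be the difference of the two copies of $G^J$. The union of $\Pi$ and $\Pi'$ is a Poisson process of intensity $2\nu$. Given its points in $\Lambda_J$, we may write
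\begin{equation}\label{eq:sym}
\tilde G^J=\sum_\lambda\varepsilon_\lambda\omega h^\lambda,\qquad W_J=\sum_\lambda\varepsilon_\lambda\omega ,
\end{equation}
with independent uniform signs $\varepsilon_\lambda$.

We use three facts about a finite Rademacher sum $Z=\sum\varepsilon_iz_i$ in a Banach space. Write $\|Z\|_v=(\E\|Z\|^v)^{1/v}$, where $v\ge2$.
\begin{itemize}
\item[(R1)] If $|\alpha_i|\le1$ and $Z'=\sum\varepsilon_i\alpha_iz_i$, then $\|Z'\|_v\le\|Z\|_v$ and $\PP(\|Z'\|>t)\le2\PP(\|Z\|>t)$ \cite[Theorem 4.4]{LT}.
\item[(R2)] $\|Z\|_v\le K\big(\E\|Z\|+\sup_\varphi\|\varphi(Z)\|_v\big)$, where $\varphi$ ranges over the dual unit ball and $K$ is universal \cite{DM}.
\item[(R3)] For real $Z$, $\|Z\|_{2v}\le\sqrt3\,\|Z\|_v$ \cite{Bon}.
\end{itemize}

\begin{lemma}\label{lem:cell}
Let $\bar G^J=\int_{\Lambda_J\cap\{|\omega|\le\theta_J\}}\omega h^\lambda\,d\nu$. For all $J$ and $t>0$,
\[
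\PP(\|G^J-\bar G^J\|>Kt)\le K\,\PP(|W_J|>t).
\]
\end{lemma}

\begin{proof}
We omit $J$ from the notation.

\emph{Step 1: the symmetrised sum.} Condition on the points in \eqref{eq:sym}. Type 2, (R1) and (R2) give $\|\tilde G\|_v\le K\|W\|_v$ for all $v\ge2$, with $K$ independent of $v$. By Markov's inequality, and by the Paley--Zygmund inequality with (R3),
\[
\PP(\|\tilde G\|>3K\|W\|_v)\le3^{-v},\qquad\PP(|W|>\tfrac12\|W\|_v)\ge\tfrac9{16}3^{-v}.
\]
Since $\|W\|_v$ is continuous in $v$, this proves
\begin{equation}\label{eq:tail}
\PP(\|\tilde G\|>Kt)\le K\PP(|W|>t)
\end{equation}
for $\frac12\|W\|_2\le t<\frac12\|W\|_\infty$. For smaller $t$ we have $\PP(|W|>t)\ge1/16$. For larger $t$ the left side vanishes when $K$ is large, because $\|W\|_\infty=\sum|\omega|$. So \eqref{eq:tail} holds for all $t>0$, and we may remove the conditioning.

\emph{Step 2: $\theta=0$.} Characteristic functions show that $W$ is distributed as the difference of two independent copies of $V$. Hence, whatever the value of $\theta$,
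\begin{equation}\label{eq:VW}
e^{-\nu(\Lambda\cap\{\omega\ne0\})}\PP(V>t)\le\PP(|W|>t)\le2\PP(V>t).
\end{equation}
If $\theta=0$, then $\nu(\Lambda\cap\{\omega\ne0\})\le1$ and $\bar G=0$. Since $\|G\|\le KV$, the lemma follows in this case.

\emph{Step 3: $\theta>0$.} Now $\int_\Lambda\chi_2(|\omega|/\theta)\,d\nu=1$. With probability at least $1/e$ there is no point with $|\omega|>\theta$. The sum $G_0$ over the points with $|\omega|\le\theta$ is independent of this event and has mean $\bar G$. By symmetrisation and type 2, $\E\|G_0-\bar G\|^2\le K\theta^2$. So $\PP(\|G-\bar G\|\le K\theta)\ge1/(2e)$. Applying this to the independent copy gives
\[
\PP(\|G-\bar G\|>x+K\theta)\le2e\,\PP(\|\tilde G\|>x),\qquad x>0 .
\]
Together with \eqref{eq:tail}, this proves the lemma for $t\ge\theta/2$.

For $t<\theta/2$ it suffices to bound $\PP(|W|>\theta/2)$ from below. Since $1-x^{-1}\sin x\ge\chi_2(|x|)/7$, averaging over $z\in[0,1/\theta]$ yields a $z$ in that interval with $\int_\Lambda(1-\cos z\omega)\,d\nu\ge1/7$. Then
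\[
1-e^{-2/7}\le\E(1-\cos zW)\le\tfrac18+2\PP(|W|>\theta/2),
\]
so $\PP(|W|>\theta/2)\ge1/17$.
\end{proof}

\subsection{Proof of Theorem \ref{th:cwt}}

The $f^J$ are independent, and each lies in $\A$ by Lemma~\ref{lem:ad}(b). So membership is a tail event.

\medskip\noindent\emph{Sufficiency.} Suppose that $\sum W_J\psi_J\in\A$ almost surely. Lemmas~\ref{lem:cell}, \ref{lem:comp}(b) and \ref{lem:ad}(b) show that $f-\bar f\in\A$ almost surely. In that case $f\in\A$ almost surely if and only if $\bar f\in\A$.

\medskip\noindent\emph{Necessity.} Let $f\in\A$ almost surely. By the preceding paragraph, we need only prove that $\sum W_J\psi_J\in\A$ almost surely.

We first show that every dictionary element has a large coefficient close to its cell. For $\lambda\in\Lambda_J$ and large $j$ we have $\|g_\lambda\|_{L^2}=\|g\|_{L^2}>0$. By \eqref{eq:kernel}, level $n$ contributes at most $K2^{-2\rho'|n-j|}$ to Parseval's sum for $g_\lambda$, and the scaling functions contribute at most $K2^{-2\rho'j}$. Write $I\sim J$ if $I$ and $J$ are near, $n,j\ge j_0$ and $|n-j|\le m_1$, where $m_1$ is a large constant. Each $J$ has boundedly many $I\sim J$, and for large $j$ they carry at least half of Parseval's sum. So there is $c>0$ such that, for all large $j$, every $\lambda\in\Lambda_J$ has some $I(\lambda)\sim J$ with $|\langle g_\lambda,\psi_{I(\lambda)}\rangle|\ge c$.

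Put $\tilde f^J=(\tilde G^J)_J$ and $\Delta_J=\max_{I\sim J}|\langle\tilde f^J,\psi_I\rangle|$. Split the sum $W_J$ in \eqref{eq:sym} according to the value of $I(\lambda)$. By (R1), the modulus of the part with $I(\lambda)=I$ exceeds $t/c$ with probability at most $2\PP(|\langle\tilde f^J,\psi_I\rangle|>t)$. Hence, for large $j$,
\begin{equation}\label{eq:lower}
\PP(|W_J|>Kt)\le K\,\PP(\Delta_J>t),\qquad t>0 .
\end{equation}

It remains to rule out cancellation between different cells. The $\tilde f^J$ are independent and symmetric, and $\sum\tilde f^J\in\A$ almost surely. So the same is true of $\sum\varepsilon_J\tilde f^J$, with new independent signs $\varepsilon_J$. By Fubini's theorem, for almost every realisation of $(\tilde f^J)$ this holds for almost all signs. Fix such a realisation, and set
\[
Y_I=2^{n(s+1/2)}\Big|\sum_J\varepsilon_J\langle\tilde f^J,\psi_I\rangle\Big|,\qquad
d_I=2^{n(s+1/2)}\max_{J\sim I}|\langle\tilde f^J,\psi_I\rangle| .
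\]
Reversing the sign of a maximising $J$ shows that $Y_I\ge d_I$ with probability at least $1/2$. Lemma~\ref{lem:comp}(a) gives $N(d)<\infty$.

The array $(2^{j(s+1/2)}\Delta_J)$ is at most $K\sum_{|m|\le m_1}T_md$. By Lemma~\ref{lem:ad}(a), its $N$-value is finite almost surely. Its entries are independent, so \eqref{eq:lower} and Lemma~\ref{lem:comp}(b) give $\sum W_J\psi_J\in\A$ almost surely. The finitely many levels excluded from \eqref{eq:lower} do not affect membership.

\medskip\noindent\emph{Bounded intensity.} If $\sup_J\nu(\Lambda_J)<\infty$, the condition on $(V_J)$ is necessary by what has just been proved, \eqref{eq:VW} and Lemma~\ref{lem:comp}(b). It is sufficient by Lemma~\ref{lem:ad}(b), since $\|G^J\|\le KV_J$. \qed

\subsection{Proof of Corollary \ref{cor:infty}}

The variables $X_J=2^{j(s+1/2)}V_J$ are independent and compound Poisson with L\'evy measure $\nu_j$. By Theorem~\ref{th:cwt}, we must decide when $(\max_{J\in\D_j}X_J)_j\in\ell^q$ almost surely. Write $X_J=X_J^0+X_J^1$, where $X_J^1$ collects the jumps larger than $\beta_j$.

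Each cell has on average at most $2^{-j}$ such jumps. So almost surely, for large $j$, no cell contains two of them. Then $\max_JX_J^1$ is the largest such jump $L_j$ of level $j$, with $L_j=0$ if there is none. We have $\PP(L_j>y)=1-e^{-z}\in[z/2,z]$, where $z=2^j\nu_j(\max(y,\beta_j),\infty)\le1$. The $L_j$ are independent, so $(L_j)\in\ell^q$ almost surely if and only if $\sum_j\E\chi_q(L_j/C)<\infty$ for some $C$. This is the second condition of the corollary.

If $\beta_j=0$, then $X_J^0=\gamma_j=0$. Let $\beta_j>0$. Then $\E\exp(jX_J^0/\gamma_j)\le e^j$, so $\PP(X_J^0>2\gamma_j)\le e^{-j}$. Hence almost surely $\max_JX_J^0\le2\gamma_j$ for large $j$, which proves sufficiency.

By Lemma~\ref{lem:comp}(a), the necessity of $(\gamma_j)\in\ell^q$ follows from
\[
\PP\big(\max_{J\in\D_j}X_J\ge\gamma_j/8\big)\ge1-1/e,\qquad j\ge2,\ \beta_j>0 .
\]
If $\gamma_j\le8\beta_j$, this holds because $2^j\nu_j[\beta_j,\infty)\ge1$. If $\gamma_j>8\beta_j$, it suffices to show that $\PP(X_J^0>\gamma_j/8)>2^{-j}$. Suppose not. The variable $X_J^0$ is a limit in total variation of sums of independent $[0,\beta_j]$-valued variables, so Lemma~\ref{lem:HJ} gives $\PP(X_J^0>k\gamma_j/4)\le2^{-jk}$. For $x=\gamma_j/\log4\in(\beta_j,\gamma_j)$ we obtain
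\[
\E\exp(jX_J^0/x)\le\sum_{k\ge0}2^{j(k+1)/2}2^{-jk}\le2^{j/2+1}\le e^j ,
\]
which contradicts the definition of $\gamma_j$. \qed

\end{document}
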